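# Sharp intrinsic Cramér-Rao bounds for Riemannian submanifolds and quotient manifolds: the cut locus and all orders in the noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lower bounds on the covariance of estimators whose parameter space is a complete Riemannian submanifold or quotient manifold of a parent space. Boumal (2013), building on Smith (2005), gives a matrix Cramér-Rao bound (CRB) with curvature terms, as a large-SNR approximation without a remainder. We consider regular models with a small noise level $\sigma$, including Gaussian noise and independent samples, whose Fisher information is nondegenerate on the parameter space. The range of the estimator is unrestricted. For every unbiased estimator of finite variance, we prove a matrix inequality which adds a positive semidefinite term of order $\sigma^4$ to the earlier bound. Its remainder is $O(\sigma^5+\sigma^{1-\gamma}\Delta)$ for every $\gamma\in(0,1)$, where $\Delta$ is the excess total variance of the estimator. The term in $\Delta$ accounts for the cut locus, and its exponent is optimal: on a flat torus, exactly unbiased, asymptotically efficient estimators violate the earlier inequality by much more than $\sigma^4$. For positive definite weightings of the error this term disappears, and we obtain a bound to all orders in $\sigma$. At any given parameter value and to any given order, that bound is attained by an estimator whose bias, within distance $\sigma$ of that value, is below any prescribed power of $\sigma$.

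**Keywords:** Cramér-Rao bounds, Riemannian submanifolds, quotient manifolds, cut locus, curvature, Bhattacharyya bounds, singular Fisher information matrix, synchronization.

## I. Introduction

We consider the estimation of a deterministic parameter $\theta$ on a Riemannian manifold $\mathcal P$, from a measurement $y$ with density $f(y;\theta)$ and log-likelihood $L=\log f$. Constraints on $\theta$ reduce $\mathcal P$ to a submanifold, and ambiguities reduce it to a quotient manifold. In both cases we call the reduced space $\bar{\mathcal P}$. The error of an estimator $\hat\theta$ is the tangent vector $\mathrm{Log}_\theta(\hat\theta)$, computed on $\bar{\mathcal P}$.

Let $C_e$ and $F_e$ be the covariance and the Fisher information matrix (FIM) in an orthonormal basis $e$ of the tangent space to $\mathcal P$. Let $P_e$ be the projector onto the directions of $\bar{\mathcal P}$, and let $\tilde F_e=P_eF_eP_e$. Starting from Smith's intrinsic CRB [2], Boumal [1, Thms. 4–5] states that unbiased estimators obey, at large SNR,

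$$C_e\succeq \tilde F_e^\dagger-\tfrac13\big(R_m(\tilde F_e^\dagger)\tilde F_e^\dagger+\tilde F_e^\dagger R_m(\tilde F_e^\dagger)\big),\tag{1}$$

where $\dagger$ is the pseudoinverse and $R_m$ is built from the curvature tensor of $\bar{\mathcal P}$. At noise level $\sigma$, the two terms have orders $\sigma^2$ and $\sigma^4$. Two provisos accompany (1): Taylor expansions are truncated, and the estimator should stay, with high probability, where the logarithm is smooth. Neither is quantified. This leaves open which estimators obey (1), and whether its second term is the best possible.

We answer both questions for the regular models of Section II. Let $B_e$ be the right-hand side of (1) plus the explicit matrix $S_e\succeq0$ defined in (5). For every $\gamma\in(0,1)$ and all small $\sigma$, every unbiased estimator of finite variance satisfies

$$C_e\succeq B_e-K\big(\sigma^5+\sigma^{1-\gamma}\Delta\big)P_e,\qquad \Delta=\max\{0,\operatorname{trace}(C_e-B_e)\},\tag{2}$$

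with $K$ independent of $\sigma$ and of the estimator (Theorem 4).

The last term is not an artifact of the proof. The logarithm may jump across the cut locus, and an estimator can use these jumps to cancel its bias. On a flat torus, we build exactly unbiased estimators which trade a total variance $\Delta$ for a gain of order $\sigma\Delta$ in one direction (Theorem 6). Thus (1) can fail at leading order even though the mean squared error tends to zero.

This trade does not pay when all directions are weighted positively. Theorem 5 gives a complete asymptotic expansion of the least value of $\operatorname{trace}(WC_e)$, for positive definite $W$, among estimators whose bias near $\theta$ is negligible. The expansion starts with $\operatorname{trace}(WB_e)$, and a finite recursion produces each further coefficient.

Exact information inequalities on manifolds go back to Hendriks [3] and to Oller and Corcuera [4]; see also Xavier and Barroso [5], and Bonnabel and Barrau [6] for Lie groups. These bounds involve the law of the estimator, or use curvature comparison on suitably restricted domains. Sun, Lin and Liu [7] prove convolution and local minimax theorems on manifolds, which concern the leading order. Amir and Ghosh [8] compute a second-order covariance for estimators that solve the score equation, with errors measured in the Fisher metric. Krishnan [9] studies higher-order refinements of the CRB for Euclidean-valued estimators. We know of no earlier remainder for (1) that covers all unbiased estimators on a general manifold, nor of an all-order bound in this setting.

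Several of our ingredients have classical sources. The matrix $S_e$ is the intrinsic counterpart of Bhattacharyya's second-order term [10], which is the mixture-connection term in Amari's asymptotic theory [11]. Imposing unbiasedness at neighboring parameters through multipliers follows Barankin [12]. Mass near the cut locus is known to affect the Hessian of the Fréchet function [13], [14], and bounds adapted to the circle appear in [15]. Our torus example is modeled on Hodges' superefficient estimator. The additional step is to make it exactly unbiased, which the CRB rules out in Euclidean space.

Section II fixes the setting. Section III shows how to differentiate the unbiasedness condition despite the cut locus, and Section IV derives the bounds. Section V treats three examples.

## II. Riemannian submanifolds and quotient manifolds

### A. Covariance, bias and Fisher information

Let $\bar{\mathcal P}$ be a complete, connected Riemannian submanifold or Riemannian quotient manifold of $\mathcal P$, of dimension $\bar d\le d=\dim\mathcal P$. In the quotient case, $f$ is constant on the fibers, and we write $\theta$ for both a point and its class. We identify $\mathrm T_\theta\bar{\mathcal P}$ with a subspace of $\mathrm T_\theta\mathcal P$: the tangent space to the submanifold, or the horizontal space. Let $P_e$ be the matrix of the orthogonal projector onto it, and let $\tilde e_i$ be the projection of $e_i$.

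The point $\theta$ is fixed, and $\mathbb E$ denotes expectation under $\theta$. The maps $\mathrm{Exp}$ and $\mathrm{Log}$ are those of $\bar{\mathcal P}$. At cut points, $\mathrm{Log}$ is any measurable choice of a shortest vector. With $X=\mathrm{Log}_\theta(\hat\theta)$,

$$(C_e)_{ij}=\mathbb E\{\langle X,e_i\rangle\langle X,e_j\rangle\},\qquad (F_e)_{ij}=\mathbb E\{\mathrm DL[e_i]\,\mathrm DL[e_j]\}.$$

For quotients, $\tilde F_e=F_e$. An *estimator* is any measurable map into $\bar{\mathcal P}$ with $\mathbb E|X|^2<\infty$. It may depend on $\sigma$ and on auxiliary randomness, which we include in $y$. We measure its bias by

$$\beta=\sup_{\mathrm{dist}(\theta',\theta)\le\sigma}\big|\mathbb E_{\theta'}\{\mathrm{Log}_{\theta'}(\hat\theta)\}\big|.\tag{3}$$

Unbiased estimators have $\beta=0$.

### B. Regular models

The density is positive, smooth in the parameter, and indexed by a noise level $\sigma\to0$. For $a\in\mathrm T_\theta\bar{\mathcal P}$, let $\Lambda(a)=f(y;\mathrm{Exp}_\theta a)/f(y;\theta)$. We assume the following, on neighborhoods of the origin which may depend on $q$ and $r$ but not on $\sigma$.

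- **(A1)** For each $q<\infty$, the map $a\mapsto\Lambda(a)$ is smooth with values in $L^q$.
- **(A2)** For each $r\ge2$, there is a smooth function $\kappa_r$, independent of $\sigma$, with $\mathbb E\{\Lambda(a_1)\cdots\Lambda(a_r)\}=\exp\big(\sigma^{-2}\kappa_r(a_1,\dots,a_r)\big)$.
- **(A3)** $\operatorname{rank}(\tilde F_e)=\bar d$.

Assumption (A3) is that of [1], and it allows $F_e$ to be singular. The first two hold for any smooth signal in Gaussian noise of variance $\sigma^2$. They also hold for $\sigma^{-2}$ independent samples from a model satisfying (A1); see Appendix A.

### C. The second-order matrix

Let $\bar R$ be the curvature tensor of $\bar{\mathcal P}$, with the sign for which $\langle\bar R(u,v)v,u\rangle\geq0$ on spheres. As in [1],

$$(R_m(M))_{ij}=\sum_{k,l}\langle\bar R(\tilde e_k,\tilde e_i)\tilde e_j,\tilde e_l\rangle M_{kl}.$$

Let $\overline{\mathrm{Hess}}\,L$ be the Hessian of the log-likelihood on $\bar{\mathcal P}$. It can be computed in the parent space. For a quotient, it is the restriction of $\mathrm{Hess}\,L$ to horizontal vectors. For a submanifold with second fundamental form $\mathrm{II}$, it is $\mathrm{Hess}\,L[u,v]+\mathrm DL[\mathrm{II}(u,v)]$. Define symmetric matrices $\Gamma^1,\dots,\Gamma^d$ by

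$$(\Gamma^l)_{ij}=\sum_k(\tilde F_e^\dagger)_{lk}\,\mathbb E\Big\{\mathrm DL[\tilde e_k]\big(\mathrm DL[\tilde e_i]\,\mathrm DL[\tilde e_j]+\overline{\mathrm{Hess}}\,L[\tilde e_i,\tilde e_j]\big)\Big\},\tag{4}$$

and set

$$\begin{aligned}(S_e)_{kl}&=\tfrac12\operatorname{trace}\big(\Gamma^k\tilde F_e^\dagger\Gamma^l\tilde F_e^\dagger\big),\\ B_e&=\tilde F_e^\dagger-\tfrac13\big(R_m(\tilde F_e^\dagger)\tilde F_e^\dagger+\tilde F_e^\dagger R_m(\tilde F_e^\dagger)\big)+S_e.\end{aligned}\tag{5}$$

Write $\Gamma(h,h)$ for the vector with entries $h^\top\Gamma^lh$. If $h\sim\mathcal N(0,\tilde F_e^\dagger)$, then $S_e$ is the covariance matrix of $\frac12\Gamma(h,h)$. In particular, $S_e\succeq0$.

These formulas use only the basis $e$. For the proofs, choose an orthonormal basis $\bar e$ of $\mathrm T_\theta\bar{\mathcal P}$, and let $C,F,B$ be the corresponding $\bar d\times\bar d$ matrices. With $E_{ij}=\langle\bar e_i,e_j\rangle$, we have $EE^\top=I$ and $E^\top E=P_e$. Multilinearity then gives, as in [1],

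$$C_e=E^\top CE,\qquad \tilde F_e^\dagger=E^\top F^{-1}E,\qquad B_e=E^\top BE.\tag{6}$$

It is therefore enough to work in the basis $\bar e$, which we do in the proofs.

Below, $|\cdot|$ is a Euclidean norm and $\|\cdot\|$ is the $L^2$ norm of a random vector. Constants $K$, and those implicit in $O(\cdot)$, may depend on the model, on $\theta$, and on the fixed exponents and weights. They never depend on $\sigma$ or on the estimator. All estimates hold for $\sigma$ below a threshold with the same dependence.

## III. Including the cut locus

We first rescale the likelihood. For $|h|\le1$, let $\ell(h)=\Lambda(\sigma h)$. Write $\ell_\alpha=\partial^\alpha\ell(0)$ for a multi-index $\alpha$, and $s=\nabla\ell(0)$.

Since $\mathbb E\Lambda=1$, the function $\kappa_r$ vanishes whenever at most one of its arguments is nonzero. Hence

$$\mathbb E\{\ell(h_1)\cdots\ell(h_r)\}=\exp\big(\sigma^{-2}\kappa_r(\sigma h_1,\dots,\sigma h_r)\big)\tag{7}$$

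extends smoothly to $\sigma=0$. Its Taylor coefficients in $\sigma$ are polynomials in the $h_i$, and it is unchanged when $\sigma$ and all the $h_i$ change sign. Differentiating (7) in the $h_i$ gives three facts.

- **(M1)** Each $\partial^\alpha\ell(h)$ is bounded in each $L^q$, uniformly in $|h|\le1$ and small $\sigma$.
- **(M2)** If $Q$ is a polynomial in the $\ell_\alpha$, then $\mathbb E\{\ell(h)Q\}$ has an asymptotic expansion $\mathcal E[Q]=\sum_j\sigma^j\mathcal E_j[Q]$, uniformly in $|h|\le1$. Each $\mathcal E_j[Q]$ is a polynomial in $h$.
- **(M3)** The matrix $J=\sigma^2F\succ0$ and the tensor $\Gamma$ do not depend on $\sigma$, and
$$\mathcal E_0[\ell_\alpha]=(Jh)^\alpha,\qquad\mathcal E_1[s]=\tfrac12J\,\Gamma(h,h).$$

For (M3), note that $\kappa_2(a,a')=a^\top Ja'+\frac12a^\top J\Gamma(a',a')+\frac12a'^\top J\Gamma(a,a)$ up to fourth-order terms, by the definitions of $F$ and $\Gamma$.

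We next rescale the error. Let $\mathrm{PT}_a$ be parallel transport from $\mathrm{Exp}_\theta a$ back to $\theta$ along the radial geodesic. Choose $\rho>0$, with $2\rho$ below the injectivity radius at $\theta$, such that

$$\psi(a,X)=\mathrm{PT}_a\,\mathrm{Log}_{\mathrm{Exp}_\theta a}(\mathrm{Exp}_\theta X)$$

is smooth near $\{|a|\le\rho,\ |X|\le2\rho\}$. We have $\psi(0,X)=X$, $\psi(a,0)=-a$ and $\psi(a,a)=0$. By Appendix B,

$$\partial_a\psi(0,X)w=-w+\tfrac13\bar R(w,X)X+O(|X|^3|w|).\tag{8}$$

Let $\chi$ be a smooth cutoff, equal to $1$ for $|X|\le\rho$ and supported in $|X|<2\rho$. Put $\zeta(a,X)=\chi(X)(\psi(a,X)-X+a)$. This function has bounded derivatives of all orders and vanishes for $a=0$. Its second-order Taylor polynomial at the origin is zero. Define

$$\begin{aligned}\xi(h,x)&=x-h+\sigma^{-1}\zeta(\sigma h,\sigma x),\\ \Phi_x(h)&=\mathbb E\{\ell(h)\,\xi(h,x)\},\\ \Psi_\alpha(x)&=\partial_h^\alpha\big[\ell(h)\,\xi(h,x)\big]_{h=0}.\end{aligned}$$

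If $\sigma x$ is the error at $\theta$ and $|\sigma x|\le\rho$, then $\sigma\xi(h,x)$ is the transported error at $\mathrm{Exp}_\theta(\sigma h)$. Thus $\sigma\Phi_x$ is a smooth substitute for the bias.

By Leibniz' rule, $\Psi_\alpha(x)$ equals a term independent of $x$, plus

$$\ell_\alpha x+\sum_{0\ne\nu\le\alpha}\binom\alpha\nu\ell_{\alpha-\nu}\,\sigma^{|\nu|-1}(\partial_a^\nu\zeta)(0,\sigma x).$$

Let primes denote derivatives in $x$, and let $Y=\sum_{\nu\le\alpha}|\ell_\nu|$. Since $\partial_a\partial_X\zeta(0,0)=0$, we have for all $x$

$$|\Psi'_\alpha(x)|\le KY,\qquad|\Psi''_\alpha(x)|\le K\sigma^2Y,\qquad|\Psi'_\alpha(x)-\ell_\alpha I|\le K\sigma^2Y(1+|x|).\tag{9}$$

The usual proof of the CRB differentiates the bias. Near the cut locus, such derivatives are not controlled by the variance. We instead bound the *values* of $\Phi_x$, and recover its derivatives by an interpolation of Landau–Kolmogorov type.

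**Lemma 1.** *Fix $\alpha$, $\gamma\in(0,1)$ and $N\ge1$. Every square-integrable random vector $x$ satisfies*

$$|\mathbb E\Psi_\alpha(x)|\le K\Big(\sigma^{-\gamma}\sup_{|h|\le1}|\Phi_x(h)|+\sigma^N(1+\|x\|)\Big).\tag{10}$$

*If $X=\sigma x$ is the error of an estimator, then*

$$\sup_{|h|\le1}|\Phi_x(h)|\le\frac\beta\sigma+K\Big(\sigma^{-1-\gamma}\,\mathbb E\{|X|^2\mathbf 1_{|X|>\rho}\}+\sigma^N\|x\|\Big).\tag{11}$$

*Proof:* Every $h$-derivative of $\xi(h,x)$, including that of order zero, is bounded by $K(1+|x|)$. By (A1) and (M1), $\Phi_x$ is smooth, each of its derivatives is bounded by $K(1+\|x\|)$, and $\partial^\alpha\Phi_x(0)=\mathbb E\Psi_\alpha(x)$.

Let $k>|\alpha|$, and let $Q$ be the Taylor polynomial of $\Phi_x$ at $0$ of degree $k-1$. On the ball of radius $\tau\le1$, we have $|Q|\le\sup|\Phi_x|+K\tau^k(1+\|x\|)$. All norms on polynomials of degree below $k$ are equivalent. After rescaling that ball to the unit ball, this gives

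$$|\partial^\alpha Q(0)|\le K\tau^{-|\alpha|}\big(\sup|\Phi_x|+\tau^k(1+\|x\|)\big).$$

Take $\tau=\sigma^{\gamma/\max(1,|\alpha|)}$ and $k$ large to obtain (10).

For (11), let $V_h=\mathrm{PT}_{\sigma h}\mathrm{Log}_{\mathrm{Exp}_\theta(\sigma h)}(\hat\theta)$. Then $|\mathbb E\{\ell(h)V_h\}|\le\beta$. If $|X|\le\rho$, we have $V_h=\sigma\xi(h,x)$. If $|X|>\rho$, both vectors have norm at most $K|X|$, since $|V_h|\le|X|+\sigma$ by the triangle inequality. Hence

$$\sigma|\Phi_x(h)|\le\beta+K\,\mathbb E\{\ell(h)|X|\mathbf 1_{|X|>\rho}\}.$$

The event $\ell(h)\le\sigma^{-\gamma}$ contributes at most $\sigma^{-\gamma}\rho^{-1}\mathbb E\{|X|^2\mathbf 1_{|X|>\rho}\}$ to the last expectation. Its complement contributes at most $\|\ell(h)\mathbf 1_{\ell(h)>\sigma^{-\gamma}}\|\,\|X\|$. This is at most $K\sigma^N\|X\|$, by (M1) with $q$ large. ■

## IV. Including curvature terms

### A. An optimal error vector

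We seek the random vector $x$ which minimizes $\mathbb E\{x^\top Wx\}$ subject to $\Phi_x=0$. The next lemma solves the Lagrange equations of this problem to any order.

**Lemma 2.** *Let $W\succ0$ and $N\ge4$. There are a random vector $x_*$, bounded in every $L^q$, and finitely many bounded deterministic vectors $\lambda_\alpha$, such that*

$$\sup_{|h|\le1}|\Phi_{x_*}(h)|=O(\sigma^N),\qquad\Big\|Wx_*-\sum_\alpha\Psi'_\alpha(x_*)^\top\lambda_\alpha\Big\|=O(\sigma^N).\tag{12}$$

*Moreover, there are numbers $c_1,c_2,\dots$, independent of $N$, such that*

$$\sigma^2\mathbb E\{x_*^\top Wx_*\}=\sum_{2j<N+2}c_j\sigma^{2j}+O(\sigma^{N+2}),\qquad\sigma^2\mathbb E\{x_*x_*^\top\}=B+O(\sigma^6).\tag{13}$$

*Proof:* Taylor's formula for $\zeta$ gives $\xi(h,x)\sim\sum_j\sigma^j\xi_j(h,x)$. Here $\xi_0=x-h$, $\xi_1=0$, and $\xi_j$ is a homogeneous polynomial of degree $j+1$. For $\xi$ and each of its derivatives, the remainder after $N$ terms is bounded by $\sigma^N$ times a polynomial in $|x|$.

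*The recursion.* Treat the $\ell_\alpha$, $\alpha\ne0$, as indeterminates, with $\ell_0=1$. We seek formal series $x=\sum_j\sigma^jx_j$ and $\lambda_\alpha=\sum_j\sigma^j\lambda_{\alpha,j}$ such that

$$Wx=\sum_\alpha\Psi'_\alpha(x)^\top\lambda_\alpha,\qquad\mathcal E[\xi(h,x)]=0.\tag{14}$$

Each $x_j$ is to be a polynomial in the $\ell_\alpha$, and for each $j$ only finitely many $\lambda_{\alpha,j}$ may be nonzero. At order $j$, equations (14) read

$$Wx_j=\sum_\alpha\ell_\alpha\lambda_{\alpha,j}+U_j,\qquad\mathcal E_0[x_j]=V_j(h),$$

where the polynomials $U_j$ and $V_j$ are determined by lower orders. By (M3), these equations require

$$\sum_\alpha(Jh)^\alpha\lambda_{\alpha,j}=WV_j(h)-\mathcal E_0[U_j].\tag{15}$$

Since $J$ is invertible, the $(Jh)^\alpha$ form a basis of the polynomials in $h$. So (15) determines the $\lambda_{\alpha,j}$, and then $x_j$, uniquely.

Truncate both series after the power $\sigma^{N-1}$, and evaluate them at the random variables $\ell_\alpha$. This defines $x_*$ and $\lambda_\alpha$. The Taylor remainder bounds, (M1) and (M2) give (12).

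*Parity.* Consider the substitution $\sigma\to-\sigma$, $h\to-h$, $\ell_\alpha\to(-1)^{|\alpha|}\ell_\alpha$. By (7), it commutes with $\mathcal E$. If $x$ is odd under it, then $\xi(h,x)$ is odd and $\Psi'_\alpha(x)$ has the parity of $|\alpha|$. Induction in (15) shows that $\sigma^jx_j$ is odd, and that $\lambda_{\alpha,j}=0$ unless $j+|\alpha|$ is odd. Hence the expansion of $\mathbb E\{x_*x_*^\top\}$ contains only even powers of $\sigma$. Its terms of order below $N$ do not depend on the truncation. This proves the first part of (13).

*The second order.* We have $U_0=U_1=0$, $V_0=h$ and $V_1=-\mathcal E_1[x_0]$. Write $\ell_{ij}=\partial_i\partial_j\ell(0)$. Then (M3) gives

$$x_0=J^{-1}s,\qquad(x_1)_k=-\tfrac12\sum_{i,j}(J^{-1}\Gamma^kJ^{-1})_{ij}\,\ell_{ij}.$$

By (7), $\mathbb E\{\ell_{ij}\ell_{kl}\}=J_{ik}J_{jl}+J_{il}J_{jk}+O(\sigma)$. Therefore $w=x_*-x_0$ satisfies

$$\mathbb E\{w_kw_l\}=\tfrac{\sigma^2}2\operatorname{trace}(\Gamma^kJ^{-1}\Gamma^lJ^{-1})+O(\sigma^3).$$

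Next, (10) and (12) give $\mathbb E\Psi_\alpha(x_*)=O(\sigma^{N-1})$. For $|\alpha|=1$, this says

$$\mathbb E\{x_*s^\top\}=-\mathbb E\{\partial_h\xi(0,x_*)\}+O(\sigma^{N-1}).\tag{16}$$

By (8) and $\mathbb E\{x_*x_*^\top\}=J^{-1}+O(\sigma)$, the right-hand side is $I-\frac{\sigma^2}3R_m(J^{-1})+O(\sigma^3)$. Take expectations in the identity

$$x_*x_*^\top=x_*x_0^\top+x_0x_*^\top-x_0x_0^\top+ww^\top.$$

Since $\mathbb E\{x_0x_0^\top\}=J^{-1}$, we obtain $\sigma^2\mathbb E\{x_*x_*^\top\}=B+O(\sigma^5)$. Parity improves the remainder to $O(\sigma^6)$. ■

We now compare an arbitrary estimator with $x_*$. The point is that $\sigma x_*$ is rarely large. Large errors must therefore be paid for by the *difference* between the two error vectors.

**Lemma 3.** *Let $x_*$ be as in Lemma 2, and fix $\alpha$ and $\gamma\in(0,1)$. For any estimator, write its error as $X=\sigma(x_*+u)$. Then*

$$\big|\mathbb E\{\Psi'_\alpha(x_*)u\}\big|\le K\big(\sigma^{1-\gamma}\|u\|^2+\sigma^{-1-\gamma}\beta+\sigma^{N-1}\big).\tag{17}$$

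*Proof:* Let $x=x_*+u$. If $|X|>\rho$ and $\sigma|x_*|\le\rho/2$, then $|X|\le2\sigma|u|$. On the event $\sigma|x_*|>\rho/2$, use $|X|^2\le2\sigma^2|u|^2+2\sigma^2|x_*|^2$ and the moment bounds on $x_*$. Together these give

$$\mathbb E\{|X|^2\mathbf 1_{|X|>\rho}\}\le4\sigma^2\|u\|^2+K\sigma^{N+1}.$$

Both parts of Lemma 1, applied with $\gamma/2$, now yield

$$|\mathbb E\Psi_\alpha(x)|\le K\big(\sigma^{1-\gamma}\|u\|^2+\sigma^{-1-\gamma}\beta+\sigma^{N-1}(1+\|u\|)\big).$$

We also know that $|\mathbb E\Psi_\alpha(x_*)|\le K\sigma^{N-1}$. Finally, by (9),

$$|\Psi_\alpha(x)-\Psi_\alpha(x_*)-\Psi'_\alpha(x_*)u|\le KY\min\{\sigma^2|u|^2,|u|\}.$$

Use the first bound where $Y\le\sigma^{-1}$, and the second elsewhere. By (M1) and the Cauchy–Schwarz inequality, the expectation is at most $K(\sigma\|u\|^2+\sigma^N\|u\|)$. Combine the three estimates, and use $\sigma^{N-1}\|u\|\le\sigma\|u\|^2+\sigma^{N-1}$. ■

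### B. The matrix bound

**Theorem 4** (matrix CRB with remainder)**.** *Let $\bar{\mathcal P}$ be a complete, connected Riemannian submanifold or quotient manifold, and assume (A1)–(A3). For each $\gamma\in(0,1)$, there are $K,\sigma_0>0$ such that, for $\sigma\le\sigma_0$, every estimator of finite variance obeys*

$$C_e\succeq B_e-K\big(\sigma^5+\sigma^{1-\gamma}(\Delta+\beta)\big)P_e.\tag{18}$$

*Here $B_e$ is given by (5), $\beta$ by (3), and $\Delta=\max\{0,\operatorname{trace}(C_e-B_e)\}$.*

*Proof:* Use Lemma 2 with $W=I$ and $N=4$, and write $X=\sigma(x_*+u)$. By (9) and (12),

$$\Big\|x_*-\sum_\alpha\ell_\alpha\lambda_\alpha\Big\|\le K\sigma^2,\qquad\big|\mathbb E\{\ell_\alpha u\}-\mathbb E\{\Psi'_\alpha(x_*)u\}\big|\le K\sigma^2\|u\|.$$

Lemma 3 and the inequality $\sigma^2\|u\|\le\sigma\|u\|^2+\sigma^3$ give

$$|\mathbb E\{ux_*^\top\}|\le K\big(\sigma^{1-\gamma}\|u\|^2+\sigma^{-1-\gamma}\beta+\sigma^3\big).$$

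Expand $C=\sigma^2\mathbb E\{(x_*+u)(x_*+u)^\top\}$ and use (13):

$$\big|C-B-\sigma^2\mathbb E\{uu^\top\}\big|\le K\big(\sigma^5+\sigma^{1-\gamma}(\sigma^2\|u\|^2+\beta)\big).\tag{19}$$

Take traces. For small $\sigma$, the term in $\|u\|^2$ on the right can be absorbed, so

$$\sigma^2\|u\|^2\le2\Delta+K(\sigma^5+\sigma^{1-\gamma}\beta).$$

Insert this in (19), discard $\mathbb E\{uu^\top\}\succeq0$, and return to the basis $e$ by (6). ■

Theorem 4 makes the provisos of (1) quantitative. Consider unbiased estimators, and let $\epsilon>0$. If the total variance is $O(\sigma^{1+\epsilon})$, then $C_e\succeq\tilde F_e^\dagger-o(\sigma^2)P_e$. If $\Delta=O(\sigma^{3+\epsilon})$, then $C_e\succeq B_e-o(\sigma^4)P_e$, which is (1) strengthened by $S_e$. Section V-A shows that both statements are false for $\epsilon=0$.

### C. Weighted variance, to all orders

**Theorem 5** (sharp CRB to all orders)**.** *Under the assumptions of Theorem 4, let $W$ be a symmetric matrix, positive definite on the range of $P_e$. There are numbers $c_1,c_2,\dots$, computed by the recursion (15), with $c_1\sigma^2+c_2\sigma^4=\operatorname{trace}(WB_e)$, such that the following holds for each $k\ge2$.*

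*(a) For each $\gamma\in(0,1)$, there are $K,\sigma_0>0$ such that, for $\sigma\le\sigma_0$, every estimator of finite variance obeys*

$$\operatorname{trace}(WC_e)\ge\sum_{j=1}^kc_j\sigma^{2j}-K\big(\sigma^{2k+2}+\sigma^{1-\gamma}\beta\big).\tag{20}$$

*(b) For each $N$, there is an estimator, depending on $\theta$ and $\sigma$, with $\beta=O(\sigma^N)$ and*

$$\operatorname{trace}(WC_e)=\sum_{j=1}^kc_j\sigma^{2j}+O(\sigma^{2k+2}),\qquad C_e=B_e+O(\sigma^6).$$

*Proof:* Replace $W$ by $EWE^\top\succ0$, and apply Lemma 2 with $N\ge2k+1$. Comparing the two parts of (13) identifies $c_1$ and $c_2$. Write $X=\sigma(x_*+u)$. By (12) and Lemma 3,

$$|\mathbb E\{u^\top Wx_*\}|\le K\big(\sigma^{1-\gamma}\|u\|^2+\sigma^{-1-\gamma}\beta+\sigma^{N-1}\big).$$

For small $\sigma$, we have $2K\sigma^{1-\gamma}\|u\|^2\le\frac12\mathbb E\{u^\top Wu\}$. Expanding the square gives

$$\operatorname{trace}(WC)\ge\sigma^2\mathbb E\{x_*^\top Wx_*\}+\tfrac{\sigma^2}2\mathbb E\{u^\top Wu\}-K\big(\sigma^{N+1}+\sigma^{1-\gamma}\beta\big).$$

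With (13), this proves (a).

For (b), we may increase $N$ so that $N\ge2k+1$. Let $\tilde x=x_*\mathbf 1_{\sigma|x_*|\le\rho}$ and $\hat\theta=\mathrm{Exp}_\theta(\sigma\tilde x)$. The moment bounds on $x_*$ give $\|\tilde x-x_*\|=O(\sigma^N)$. The transported bias of $\hat\theta$ at $\mathrm{Exp}_\theta(\sigma h)$ is exactly $\sigma\Phi_{\tilde x}(h)$. Since $\xi$ is uniformly Lipschitz in $x$, (12) shows that this bias is $O(\sigma^{N+1})$. Its covariance is $\sigma^2\mathbb E\{x_*x_*^\top\}+O(\sigma^{N+2})$, and (13) concludes the proof. ■

Taking $W=I$ bounds $\mathbb E\{\mathrm{dist}^2(\theta,\hat\theta)\}$ for every unbiased estimator, without any condition on its range, its higher moments or its efficiency. Among estimators with $\beta=O(\sigma^{2k+2})$, the infimum of $\operatorname{trace}(WC_e)$ is determined up to $O(\sigma^{2k+2})$; here the constant in the bias condition is fixed. We do not claim that this infimum is reached by an exactly unbiased estimator, or by a single estimator at all $\theta$.

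## V. Examples

### A. Synchronization of phases

Two unknown phases are each measured against an anchor:

$$y_j=e^{\mathrm i\theta_j}+\sigma n_j\in\mathbb C,\qquad j=1,2,$$

where the $n_j$ are independent standard Gaussian vectors of $\mathbb R^2$. The parameter space is the flat torus $(\mathbb R/2\pi\mathbb Z)^2$. It is a submanifold of the three-torus, obtained by fixing the anchor. It is also the quotient of the three-torus by an unobserved phase. Both $\bar R$ and $\Gamma$ vanish, so $B=F^{-1}=\sigma^2I$, and (1) reads $C\succeq\sigma^2I$.

**Theorem 6** (the cut-locus term is necessary)**.** *In this model, let $\theta=0$ and $v=(1,1)/\sqrt2$. For small $\sigma$, there are randomized estimators, exactly unbiased at every point of the torus, with the following properties.*

*(a) For any fixed $k\ge1$, one of them has $v^\top Cv=O(\sigma^k)$ and $\operatorname{trace}(C)=O\big(\sigma\sqrt{\log(1/\sigma)}\big)$.*

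*(b) There are constants $K_0,K_1,K_2>0$ such that, for each $\tau\in[K_0\sigma^2,1/2]$, one of them has*

$$\Delta\le K_1\tau\sigma,\qquad v^\top Cv\le\sigma^2-K_2\tau\sigma^2.$$

*In particular, the factor $\sigma^{1-\gamma}$ in (2) cannot be replaced by any $o(\sigma)$.*

*Proof:* Let $[t]\in(-\pi,\pi]$ denote $t$ modulo $2\pi$. We have $\arg y_j=\theta_j+\varepsilon_j$, where the $\varepsilon_j\in(-\pi,\pi]$ are independent and distributed as $\varepsilon=\arg(1+\sigma n)$. Their density is even, and we extend it periodically:

$$w(t)=\int_0^\infty\frac r{2\pi\sigma^2}\exp\Big(-\frac{|re^{\mathrm it}-1|^2}{2\sigma^2}\Big)\,\mathrm dr.$$

If $\cos t\le0$, then $|re^{\mathrm it}-1|^2\ge r^2+1$, and so $2\pi w(t)\le e^{-1/(2\sigma^2)}$.

*Shrinking.* Let $0<\delta<1$, $0<t_0\le1$ and $\eta=(1-\delta)t_0/(\pi-t_0)$. Let $g$ be the odd, continuous, piecewise linear function with slope $\delta$ on $[-t_0,t_0]$, slope $1+\eta$ on $[t_0,2\pi-t_0]$, and $g(t+2\pi)=g(t)+2\pi$. Then $|g(t)-t|\le1$ everywhere, and $|g(t)|\le|t|$ on $[-\pi,\pi]$.

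The bias of $g(\arg y_j)$ at a phase $\phi$ is $b(\phi)=\mathbb E\,[g(\phi+\varepsilon)-\phi]$. Let $t(\phi)=g^{-1}(\phi+\pi)-\phi$, which lies in $[\pi-1,\pi+1]$. Reduction modulo $2\pi$ subtracts $2\pi$ when $\varepsilon>t(\phi)$, and adds $2\pi$ when $\varepsilon\le t(\phi)-2\pi$. Therefore

$$b(\phi)=\mathbb E\{g(\phi+\varepsilon)-\phi-\varepsilon\}+2\pi\int_\pi^{t(\phi)}w.$$

The function $b$ is odd, periodic and Lipschitz. Since $g'\le1+\eta$ and $t'\le1/\delta$,

$$b'\le\bar\eta:=\eta+\delta^{-1}e^{-1/(2\sigma^2)}\quad\text{almost everywhere.}$$

*Cancelling the bias.* It follows that

$$\omega(z)=\frac1{2\pi}\Big(1-\frac{b'(z-\pi)}{\bar\eta}\Big)$$

is an even probability density on the circle. Let $Z\sim\omega$ be independent of the measurements. Integration by parts, with $\int_{-\pi}^\pi b=0$, gives

$$\mathbb E\,[Z-\phi]=\int_{-\pi}^\pi t\,\omega(\phi+t)\,\mathrm dt=-\frac{b(\phi)}{\bar\eta}.$$

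The same holds for $-Z$, since $\omega$ is even. Let $p=\bar\eta/(1+\bar\eta)$, and use an independent coin to set

$$\hat\theta=\begin{cases}(g(\arg y_1),\,g(\arg y_2))&\text{with probability }1-p,\\(Z,-Z)&\text{with probability }p.\end{cases}$$

Each coordinate has bias $(1-p)b-pb/\bar\eta=0$ at every phase. Each also has a density, so every cut locus has probability zero.

At $\theta=0$, the second branch has no error along $v$. In the first branch, the two errors are independent and centered. Hence

$$v^\top Cv\le\mathbb E\{g(\varepsilon)^2\},\qquad\operatorname{trace}(C)\le2\,\mathbb E\{g(\varepsilon)^2\}+2\pi^2\bar\eta.\tag{21}$$

*Part (a).* Take $\delta=\sigma^k$ and $\sin t_0=\sigma\sqrt{2k\log(1/\sigma)}$. The event $|\varepsilon|>t_0$ requires $\sigma|n|\ge\sin t_0$, which has probability $\sigma^k$. Thus $\mathbb E\{g(\varepsilon)^2\}\le\delta^2+\pi^2\sigma^k$, while $\bar\eta=O(t_0)$. Now apply (21).

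*Part (b).* Take $t_0=\sigma$ and $\delta=1-\tau$, so that $\bar\eta\le K\tau\sigma$. Writing $n=(n',n'')$, we have $\varepsilon=\sigma n''-\sigma^2n'n''+O(\sigma^3|n|^3)$. Hence $\mathbb E\{\varepsilon^2\}=\sigma^2+O(\sigma^4)$, and $\mathbb E\{\varepsilon^2\mathbf 1_{|\varepsilon|\le\sigma}\}\ge2K_2\sigma^2$ for some $K_2>0$. Since $\delta^2\le1-\tau$,

$$\mathbb E\{g(\varepsilon)^2\}\le\sigma^2+K\sigma^4-2K_2\tau\sigma^2\le\sigma^2-K_2\tau\sigma^2,$$

provided $K_0$ is large enough. Again (21) applies. The last assertion follows by taking $\tau=1/2$. ■

With $\tau=\sigma$, for instance, the total variance is $O(\sigma^2)$ and (1) fails at order $\sigma^3$. With $\tau=\sigma^{3/2}$, the estimator is asymptotically efficient, and (1) still fails by a multiple of $\sigma^{7/2}$. Both gaps dominate the scale $\sigma^4$ of curvature terms. The choices $\tau=1/2$ and $\tau=K_0\sigma^2$ give the two counterexamples announced after Theorem 4.

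### B. A direction on the sphere

Let $y=\theta+\sigma n\in\mathbb R^3$, with $\theta\in\mathbb S^2$ and $n$ standard Gaussian. We carry the recursion one step beyond (5), with $W=I$ and $N$ large. Here $J=I$ and $\Gamma=0$. Hence $x_0=s$ is the tangential part of $n$, $x_1=0$, and $\operatorname{trace}(B)=2\sigma^2-\frac43\sigma^4$.

We have $\mathbb E\{\ell(h)s\}=h-\frac{\sigma^2}6|h|^2h+O(\sigma^4)$. The cubic polynomial $\xi_2(h,x)$ vanishes for $h=0$ and for $x=h$. Its part of degree two in $x$ is $\frac13\bar R(h,x)x$. Averaging over $x\sim\mathcal N(h,I)$ gives $\mathcal E_0[\xi_2(h,s)]=h/3$. Thus (14) requires

$$\mathcal E_0[x_2]=\tfrac16|h|^2h-\tfrac13h.$$

As $\sigma\to0$, the $\ell_\alpha$ converge to Hermite polynomials in $s$. It follows that $x_2\to\frac16(|s|^2-4)s-\frac13s$, and $\|x_2\|^2\to\frac23$.

At distance $r$, the Hessian of half the squared distance has trace $1+r\cot r=2-\frac{r^2}3-\frac{r^4}{45}+O(r^6)$. Use (16), with $\mathbb E|x_*|^2=2-\frac43\sigma^2+O(\sigma^4)$ and $\mathbb E|x_*|^4\to8$:

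$$\mathbb E\langle x_*,s\rangle=2-\tfrac23\sigma^2+\tfrac4{15}\sigma^4+o(\sigma^4).$$

Since $|x_*|^2=2\langle x_*,s\rangle-|s|^2+|x_*-s|^2$, we find $c_3=\frac8{15}+\frac23$. Every unbiased estimator therefore satisfies

$$\mathbb E\{\mathrm{dist}^2(\theta,\hat\theta)\}\ge2\sigma^2-\tfrac43\sigma^4+\tfrac65\sigma^6-O(\sigma^8).$$

All three coefficients are sharp in the sense of Theorem 5(b).

### C. Synchronization of rotations

We return to the model of [1, Sec. V-B]. On each edge of a fixed connected graph, we measure $H_{ij}=R_iR_j^\top+\sigma N_{ij}$. The $R_i$ lie in $\mathrm{SO}(3)$, with the Frobenius metric, and the noise entries are independent standard Gaussians. A set $A$ of nodes is anchored. If $A$ is empty, we work on the quotient by global rotations.

Let $\mathcal L_A$ be the graph Laplacian with anchored rows and columns set to zero. Put $G=\mathcal L_A^\dagger$ and $\Pi=G\mathcal L_A$. As in [1], $\tilde F_e^\dagger=\sigma^2G\otimes I_3$.

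Along the geodesic $R_i\exp(t\Omega_i)$, the noiseless measurement on an edge has velocity $R_i(\Omega_i-\Omega_j)R_j^\top$ and acceleration

$$R_i\big((\Omega_i-\Omega_j)^2-[\Omega_i,\Omega_j]\big)R_j^\top.$$

The square is symmetric, so only the bracket pairs with velocities. Summing over edges in (24) of Appendix A gives

$$\Gamma(\Omega,\Omega)_k=\sum_iG_{ki}\,[\Omega_i,(\mathcal L_A\Omega)_i].$$

Take $\Omega\sim\mathcal N(0,\sigma^2G\otimes I_3)$. The covariance of $\mathcal L_A\Omega$ is $\sigma^2\mathcal L_A\otimes I_3$, and its cross-covariance with $\Omega$ is $\sigma^2\Pi\otimes I_3$. In an orthonormal basis, the bracket is the cross product divided by $\sqrt2$. Wick's formula for the covariance of $\frac12\Gamma(\Omega,\Omega)$ then yields, with or without anchors,

$$S_e=\frac{\sigma^4}4\,G\,(G\circ\mathcal L_A-\Pi\circ\Pi)\,G\otimes I_3,\tag{22}$$

where $\circ$ is the entrywise product.

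With anchors, $\bar{\mathcal P}$ is a product of copies of $\mathrm{SO}(3)$, each of sectional curvature $1/8$. Let $D$ be the diagonal part of $G$. Then $R_m(\tilde F_e^\dagger)=\frac{\sigma^2}4D\otimes I_3$, and

$$B_e=\Big(\sigma^2G-\frac{\sigma^4}{12}(DG+GD)\Big)\otimes I_3+S_e.\tag{23}$$

The curvature term in (23) is evaluated directly from (5); its sign and constant differ from those printed in [1, Sec. V-B]. The term $S_e$ has the same order as the curvature term. On a path of three nodes anchored at one end, they contribute $+\frac14\sigma^4$ and $-\frac23\sigma^4$, respectively, to each coordinate of the far node.

## VI. Conclusions

For regular models on complete submanifolds and quotient manifolds, we obtained a matrix CRB that covers every unbiased estimator of finite variance. It contains a second-order term absent from (1), and a cut-locus remainder whose exponent cannot be improved in general. For positive definite weights, we obtained the bound to all orders, together with locally almost unbiased estimators that attain it. Our constants are not explicit, and we have not shown them to be uniform in the dimension. Such uniformity would be useful for large synchronization problems.

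## Appendix A: Two families of regular models

Let $y=\varphi(\theta)+\sigma n$, with $\varphi$ smooth and $n$ a finite-dimensional standard Gaussian vector. Put $\mu(a)=\varphi(\mathrm{Exp}_\theta a)-\varphi(\theta)$. Then

$$\Lambda(a)=\exp\big(\langle n,\mu(a)\rangle/\sigma-|\mu(a)|^2/(2\sigma^2)\big).$$

For fixed $\sigma$, each derivative of $\Lambda$ is locally dominated by a multiple of an exponential of $|n|$. This gives (A1). Gaussian integration gives (A2), with $\kappa_r=\sum_{i<j}\langle\mu(a_i),\mu(a_j)\rangle$. In the basis $\bar e$,

$$J_{ij}=\langle\partial_i\mu(0),\partial_j\mu(0)\rangle,\qquad(J\Gamma(h,h))_k=\langle\partial_k\mu(0),\mathrm D^2\mu(0)[h,h]\rangle.\tag{24}$$

Thus (A3) says that $\varphi$ is an immersion of $\bar{\mathcal P}$ at $\theta$.

Now let $y$ consist of $m$ independent samples, and put $\sigma=m^{-1/2}$. Suppose that the one-sample likelihood ratio $\Lambda_1$ satisfies (A1). This holds for smooth positive densities on a compact sample space. It also holds for exponential families whose natural parameter is a smooth map into the interior of its domain. Multiplication of independent factors is a bounded multilinear map on $L^q$, so (A1) holds for $\Lambda$. Independence gives (A2), with $\kappa_r=\log\mathbb E\{\Lambda_1(a_1)\cdots\Lambda_1(a_r)\}$.

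## Appendix B: Derivative of the logarithmic map

We recall the standard argument for (8), which also underlies [2]. Let $\mathcal J$ be the Jacobi field along $t\mapsto\mathrm{Exp}_\theta(tX)$ with $\mathcal J(0)=w$ and $\mathcal J(1)=0$. Then $\partial_a\psi(0,X)w=\mathcal J'(0)$. In a parallel frame,

$$\mathcal J(t)=(1-t)w+O(|X|^2|w|),\qquad\mathcal J''(t)=-(1-t)\bar R(w,X)X+O(|X|^3|w|).$$

Substituting in $0=w+\mathcal J'(0)+\int_0^1(1-t)\mathcal J''(t)\,\mathrm dt$ gives (8).
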